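# ON IMPLYING ALL SUBTOUR ELIMINATION CONSTRAINTS WITH A RANDOMIZED MILLER-TUCKER-ZEMLIN FORMULATION OF NEARLY QUADRATIC SIZE

Claude

*Autonomous unpublished manuscript*

The Miller-Tucker-Zemlin (MTZ) formulation of the Asymmetric Traveling Salesman Problem (ATSP), and its tightening by Sherali and Driscoll (2002), have size $O(n^2)$ on $n$ cities. The known compact formulations that imply all the Dantzig-Fulkerson-Johnson (DFJ) subtour elimination constraints have at least cubic size. We show that randomization closes this gap up to logarithmic factors. For a digraph with $m$ arcs and any fixed $\gamma>0$, we obtain a randomized formulation of size $O(m\log^4 n)$ that does not depend on the costs. For every outcome of its coin flips, its linear programming relaxation implies all the DFJ constraints. The formulation excludes some tours, but any tour or fractional DFJ solution that is specified before the coins are flipped remains feasible with probability at least $1-n^{-\gamma}$. Thus it preserves the optimal value with high probability, and it is at least as tight as the DFJ formulation at every node of every branch-and-bound tree. The same holds under side constraints such as precedence relations. On complete digraphs the size is optimal up to the factor $\log^4 n$. We also give two variants that admit every tour and have weaker guarantees of tightness. Whether one formulation of subcubic size can admit every tour and also imply every DFJ constraint remains open.

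---

Let $G=(N,A)$ be a digraph on the cities $N=\{1,\ldots,n\}$, with $n\ge3$ and $m=|A|\ge n$ arcs, and let city 1 be the base city. Given arc costs $c_{ij}$, the Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest tour, that is, a cheapest directed circuit through all the cities. We identify a tour with its incidence vector.

For $S\subseteq N$, let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$. For $y\in\mathbb R^A$ and $B\subseteq A$, write $y(B)=\sum_{(i,j)\in B}y_{ij}$. Every tour belongs to

$$X_{\rm ASSN}=\{x\ge0:\ x(\delta^+(v))=x(\delta^-(v))=1\ \ \forall v\in N\}.$$

The formulation of Dantzig, Fulkerson and Johnson (DFJ) (1954) adds the subtour elimination constraints, which we use in the cut form

$$x(\delta^+(S))\ge1\qquad\forall\ \emptyset\ne S\subseteq N\setminus\{1\}.\tag{1}$$

Let $P_{\rm DFJ}$ be the set of points of $X_{\rm ASSN}$ that satisfy (1). Its integer points are the tours.

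Because (1) has exponentially many members, much effort has gone into compact substitutes that can be written down before the solution process starts. By the *size* of a formulation we mean its total number of variables, constraints and nonzero coefficients. Miller, Tucker and Zemlin (MTZ) (1960) label each city $j$ by its position $u_j$ in the tour and obtain size $O(n^2)$. Desrochers and Laporte (1991) lift their inequalities. Sherali and Driscoll (2002) start from the nonlinear relations

$$u_jx_{ij}=(u_i+1)x_{ij}\tag{2}$$

and apply the Reformulation-Linearization Technique (RLT) of Sherali and Adams (1990). Their formulation ATSP-SD still has size $O(n^2)$, and it implies (1) for sets of two cities. Their stated aim is the tightest initial formulation of tractable size, especially for larger models in which the ATSP is embedded.

All of (1) is implied by the multicommodity flow formulations of Wong (1980) and Claus (1984), which have size $\Theta(nm)$. On complete digraphs this is cubic. Later formulations, such as those of Sherali, Sarin and Tsai (2006), gain further strength at cubic or larger size. Comparisons can be found in Padberg and Sung (1991), Öncan, Altınel and Laporte (2009), and Angulo and Morán (2024). As far as we know, no smaller linear formulation for general digraphs has been shown to imply (1). For the related spanning tree polytope, Pelleriti and Pokutta (2026) have proved that every extended formulation needs $\Omega(n^3/\log^7n)$ inequalities.

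Our starting point is that a solver needs only one optimal tour to be feasible. We therefore flip coins before looking at the costs, and allow the formulation to lose any given tour with a small probability $\varepsilon$. We replace the position label in (2) by a polylogarithmic number of labels with small ranges, and linearize as Sherali and Driscoll do. The result is a system of size $O(m\log^3n\,\log(n/\varepsilon))$ whose projection $Q$ onto the $x$-variables satisfies

$$Q\subseteq P_{\rm DFJ}\ \text{ always},\qquad\Pr[x\in Q]\ge1-\varepsilon\ \text{ for each fixed }x\in P_{\rm DFJ}.$$

The system uses an auxiliary set family that depends only on $n$ and $\varepsilon$. Its existence is shown by a probabilistic argument. Constructing it deterministically in polynomial time multiplies the size by $O(\log(n/\varepsilon))$.

Several ingredients come from other areas. The closest earlier work is the minimum cut algorithm of Li and Panigrahi (2020). It either isolates a single terminal on one side of a cut or passes to a smaller set of terminals, which it finds by an expander decomposition of the given graph. Isolating cuts were also introduced by Abboud, Krauthgamer and Trabelsi (2021). We follow the same dichotomy, but our capacities are the unknowns $x_{ij}$, so the terminals cannot be adapted to them. We choose the terminals by coin flips and add flows that force this choice to be correct for every feasible $x$.

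Coloring arcs by means of incomparable sets goes back to Harner and Entringer (1972). Packing paths between distinct terminals of an Eulerian graph goes back to Lovász (1976) and Cherkassky (1977). Our sampling argument follows the pattern of Karger (1999). Hash families were used to build small extended formulations by Kaibel, Pashkovich and Theis (2012).

In §1 we derive the formulation, prove that it implies (1), and bound the probability of losing a tour. Section 2 extends this bound to fractional solutions, states the main result, and shows that the size is nearly optimal. Section 3 treats embedded and precedence constrained problems. Section 4 gives the variants that admit every tour, and §5 lists open questions.

## 1. APPLICATION OF RLT TO RANDOMIZED MTZ LABELS

Put $L=\lceil\log_2n\rceil$, and let $h$ be a positive integer, to be chosen later. The construction uses a system of levels, a set of colors, and a family of subsets of $N$.

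**Levels.** A *level system* $R$ is a chain

$$N\setminus\{1\}=R_0\supseteq R_1\supseteq\cdots\supseteq R_L\supseteq R_{L+1}=\emptyset.$$

In a *random* level system, for $k=1,\ldots,L$, each city of $R_{k-1}$ is placed in $R_k$ independently with probability $1/2$. All probabilities below refer to this choice, except in Proposition 1. Let $\chi_k(v)=1$ if $v\in R_k$, and $\chi_k(v)=0$ otherwise.

**Colors.** There are $2L$ colors, namely the pairs $(b,\beta)$ with $b\in\{1,\ldots,L\}$ and $\beta\in\{0,1\}$. Let $d_b(v)$ be the $b$th binary digit of $v-1$, and put $C(v)=\{(b,d_b(v)):b=1,\ldots,L\}$. Then

$$C(v)\setminus C(v')\ne\emptyset\qquad\forall\ v\ne v'.\tag{3}$$

**Selective family.** A family $\mathcal F$ of subsets of $N$ is *$h$-selective* if every $T\subseteq N$ with $1\le|T|\le h$ satisfies $|F\cap T|=1$ for some $F\in\mathcal F$. The following fact is known (Komlós and Greenberg 1985; Clementi, Monti and Silvestri 2003), and we include its short proof.

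**Proposition 1.** There is an $h$-selective family with $O(h\log n)$ members.

**Proof.** For $i=0,\ldots,\lceil\log_2h\rceil$, draw $\lceil16\cdot2^i\ln n\rceil$ independent random sets, each containing every city independently with probability $\theta=2^{-i-1}$. Suppose that $2^{i-1}<|T|\le2^i$, so that $1/4<|T|\theta\le1/2$. A set drawn for this $i$ meets $T$ in exactly one city with probability

$$|T|\theta(1-\theta)^{|T|-1}\ge|T|\theta(1-|T|\theta)\ge3/16.$$

Hence all these sets fail for $T$ with probability at most $n^{-3\cdot2^i}$. There are at most $n^{2^i}$ such sets $T$. The family therefore fails to be $h$-selective with probability at most $\sum_{i\ge0}n^{-2\cdot2^i}\le2/n^2<1$. $\square$

Fix such a family $\mathcal F$. Alternatively, Porat and Rothschild (2011) construct an $h$-selective family with $O(h^2\log n)$ members deterministically in polynomial time. For $k=0,\ldots,L$ and $F\in\mathcal F$, we call the cities of $U_{kF}=R_k\cap F$ the *terminals* of the pair $(k,F)$.

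**Reformulation Phase.** We attach two kinds of labels to the cities.

(R1) *Counters.* For each $k=0,\ldots,L$, the label $u^k_j$ counts the cities of $R_k$ visited since the last visit to $R_{k+1}\cup\{1\}$. Thus $u_j^k=0$ for $j\in R_{k+1}\cup\{1\}$, and for all other $j$ we require

$$u^k_jx_{ij}=(u^k_i+\chi_k(j))x_{ij},\qquad0\le u^k_j\le h.$$

This is (2) for a counter that is reset from time to time. The bound $u_j^k\le h$ is the only restriction that can exclude a tour.

(R2) *Markers.* For each pair $(k,F)$, every city $j$ carries exactly one color $a$, indicated by $w_j^a=1$. The color may change only at the terminals and at the base city:

$$w^a_jx_{ij}=w^a_ix_{ij}\qquad\forall\ j\notin U_{kF}\cup\{1\}.$$

A terminal $t$ must carry a color in $C(t)$, and its predecessor must carry a color outside $C(t)$.

**Linearization Phase.** Multiply the assignment equations of each city by the labels of that city, and multiply the bounds on the labels of $i$ by $x_{ij}$. Substitute

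$$g^k_{ij}=u^k_ix_{ij},\qquad f^{kFa}_{ij}=w^a_ix_{ij},$$

and eliminate the labels. For $y\in\mathbb R^A$, write $\partial y(v)=y(\delta^+(v))-y(\delta^-(v))$. Keeping only the relations that we need gives the following formulation, in which $k$ ranges over $0,\ldots,L$, $F$ over $\mathcal F$, and $a$ over the colors.

**ATSP-RL:** Minimize $\sum_{(i,j)\in A}c_{ij}x_{ij}$

subject to:

$$x\in X_{\rm ASSN},\tag{4}$$

$$0\le g^k_{ij}\le h\,x_{ij}\qquad\forall\ k,\ (i,j)\in A,\tag{5}$$

$$\partial g^k(v)\ge\chi_k(v)\qquad\forall\ k,\ v\notin R_{k+1}\cup\{1\},\tag{6}$$

$$f^{kFa}\ge0\ \ \forall\ k,F,a,\qquad\sum_af^{kFa}_{ij}\le x_{ij}\ \ \forall\ k,F,\ (i,j)\in A,\tag{7}$$

$$\partial f^{kFa}(v)=0\qquad\forall\ k,F,a,\ v\notin U_{kF}\cup\{1\},\tag{8}$$

$$\sum_{a\in C(t)}\partial f^{kFa}(t)\ge1\qquad\forall\ k,F,\ t\in U_{kF},\tag{9}$$

$$x\text{ binary}.$$

The system has $(L+1)(1+2L|\mathcal F|)$ flows, and each contributes $O(m)$ to its size. Hence ATSP-RL has size $O(mh\log^3n)$. Let $Q(R)$ be the projection of (4)–(9) onto the $x$-variables.

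**Proposition 2.** For every level system $R$, the constraints (5)–(9) imply (1). In particular, $Q(R)\subseteq P_{\rm DFJ}$.

**Proof.** Every $y\ge0$ and every $S\subseteq N$ satisfy

$$\sum_{v\in S}\partial y(v)=y(\delta^+(S))-y(\delta^-(S))\le y(\delta^+(S)).\tag{10}$$

Consider any nonempty $S\subseteq N\setminus\{1\}$. Let $k$ be the largest index with $S\cap R_k\ne\emptyset$, and put $T=S\cap R_k$.

The set $S$ is disjoint from $R_{k+1}\cup\{1\}$, so (6) applies to each of its cities. By (5), (6) and (10),

$$|T|\le\sum_{v\in S}\partial g^k(v)\le g^k(\delta^+(S))\le h\,x(\delta^+(S)).\tag{11}$$

If $|T|>h$, this proves (1) for $S$.

If $|T|\le h$, choose $F\in\mathcal F$ with $F\cap T=\{t\}$ for a single city $t$. Then $S\cap U_{kF}=\{t\}$, so (8) applies to every city of $S$ other than $t$. Using (7), (10), (8) and (9) in this order, we get

$$x(\delta^+(S))\ge\sum_{a\in C(t)}f^{kFa}(\delta^+(S))\ge\sum_{a\in C(t)}\sum_{v\in S}\partial f^{kFa}(v)=\sum_{a\in C(t)}\partial f^{kFa}(t)\ge1.\qquad\square$$

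**Proposition 3.** For every tour $x$, we have $\Pr[x\in Q(R)]\ge1-(n+1)2^{-h}$.

**Proof.** First consider any pair $(k,F)$. If $U_{kF}=\emptyset$, the zero flows satisfy (7)–(9). Otherwise, cut the tour at the cities of $U_{kF}\cup\{1\}$. Each piece runs from one such city $t$ to a different one $t'$. By (3), it can be given a color in $C(t)\setminus C(t')$.

Let $f^{kFa}$ be the incidence vector of the pieces of color $a$. Then (7) and (8) hold. At a terminal $t$, the leaving piece has a color in $C(t)$ and the entering piece does not, so (9) holds as well.

Next, define the counters along the tour as in (R1), and put $g^k_{ij}=u^k_ix_{ij}$. Then (6) holds with equality, and (5) holds unless some counter exceeds $h$.

For $k<L$, condition on $R_k$ and list its cities in the order of the tour, starting from the base city. A counter $u^k_j$ can exceed $h$ only if $h+1$ consecutive cities of this list are all missing from $R_{k+1}$. This has probability at most $|R_k|2^{-h-1}$. The expectation of $|R_k|$ is at most $n2^{-k}$, so the levels $k<L$ together fail with probability at most $n2^{-h}$.

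The level $k=L$ can fail only if $|R_L|>h$. Since $2^{-L}\le1/n$,

$$\Pr[|R_L|>h]\le\binom{n-1}{h+1}n^{-(h+1)}\le\frac1{(h+1)!}\le2^{-h}.\tag{12}$$

Adding the two bounds proves the claim. $\square$

**Remark 1.** The constraints (4)–(6) alone have size $O(m\log n)$. By (11), they already eliminate all subtours from integer solutions, and they imply $x(\delta^+(S))\ge1/h$ for every $S$ in (1). By Proposition 3, $h=O(\log n)$ suffices for a polynomially small probability of loss. A single counter that is never reset, as in (2), gives only $x(\delta^+(S))\ge|S|/(n-1)$ by the same calculation.

## 2. FRACTIONAL SOLUTIONS AND NEAR-OPTIMALITY OF THE SIZE

We now show that $Q(R)$ retains fractional points as well as tours. This needs no degree constraints, so we work with the larger polyhedron

$$K=\{x\ge0:\ \partial x(v)=0\ \ \forall v\in N,\ \text{and (1) holds}\}\supseteq P_{\rm DFJ}.$$

For $x\in K$ we have $x(\delta^+(S))=x(\delta^-(S))\ge1$ for every nonempty proper subset $S$ of $N$. We use two published results.

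*Splitting off* (Mader 1982). Let $s$ be a node of a directed multigraph whose indegree equals its outdegree. Suppose that there are $p$ arc-disjoint paths from any node other than $s$ to any other such node. Then the arcs entering $s$ can be paired with those leaving $s$ so that deleting $s$, and replacing each pair $(i,s),(s,j)$ by an arc $(i,j)$, leaves a $p$-arc-connected digraph.

*Counting cuts* (Karger and Stein 1996). Let an undirected graph on $n$ nodes have nonnegative edge weights and minimum cut weight $\lambda>0$. For every positive integer $r$, at most $n^{2r}$ cuts have weight at most $r\lambda$.

**Proposition 4.** For every $x\in K$ and every level system $R$, the constraints (7)–(9) have a solution.

**Proof.** The set of points $x$ for which (7)–(9) can be solved is a polyhedron, and hence is closed. The rational points are dense in $K$. We may therefore assume that $px$ is integral for some positive integer $p$.

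Fix $(k,F)$, and write $U=U_{kF}$. If $U=\emptyset$, take zero flows. Otherwise, let $D$ be the multigraph with $px_{ij}$ copies of each arc $(i,j)$. It is $p$-arc-connected, and each node has equal indegree and outdegree.

Split off the nodes outside $U\cup\{1\}$ one at a time, discarding any loops that arise. Both properties of $D$ persist. We end with a loopless $p$-arc-connected digraph $D'$ on $U\cup\{1\}$.

Each arc $(t,t')$ of $D'$ represents a trail of $D$ from $t$ to $t'$ whose interior nodes lie outside $U\cup\{1\}$. These trails are arc-disjoint. Send $1/p$ units of flow along each of them, in a color from $C(t)\setminus C(t')$. Then (7) and (8) hold.

At $t\in U$, all the leaving flow has colors in $C(t)$, and none of the entering flow does. The left-hand side of (9) therefore equals the outdegree of $t$ in $D'$ divided by $p$, which is at least 1. $\square$

**Proposition 5.** Suppose that $2^h\ge2n^2$. For every $x\in K$, the constraints (5) and (6) have a solution with probability at least $1-2n^5\,2^{-h}$.

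**Proof.** Fix $k$. We seek to route one unit from each city of $R_k\setminus R_{k+1}$ to the set $R_{k+1}\cup\{1\}$, within the capacities $hx$. By the max-flow min-cut theorem, this is possible provided that

$$|S\cap R_k|\le h\,x(\delta^+(S))\qquad\forall\ \emptyset\ne S\subseteq N\setminus(R_{k+1}\cup\{1\}).\tag{13}$$

Give the undirected edge $\{i,j\}$ the weight $x_{ij}+x_{ji}$, where missing arcs count as zero. The cut defined by $S$ then has weight $2x(\delta^+(S))\ge2$. By the cut counting theorem, for each integer $r\ge1$ at most $n^{2r+2}$ sets $S\subseteq N\setminus\{1\}$ satisfy

$$r\le x(\delta^+(S))<r+1.$$

Let $k<L$, and condition on $R_k$. Such a set violates (13) only if it contains more than $hr$ cities of $R_k$ and none of them is placed in $R_{k+1}$. This has probability at most $2^{-hr}$. Hence (13) fails with probability at most

$$\sum_{r\ge1}n^{2r+2}\,2^{-hr}\le2n^4\,2^{-h}.$$

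For $k=L$, condition (13) holds whenever $|R_L|\le h$, so by (12) it fails with probability at most $2^{-h}$. Since $L\le n-1$, the total is at most $(2Ln^4+1)2^{-h}\le2n^5\,2^{-h}$. $\square$

Propositions 2, 4 and 5 together give our main result.

**Theorem 1.** Let $0<\varepsilon<1$ and $h=\lceil\log_2(2n^5/\varepsilon)\rceil$. Then ATSP-RL has size $O(m\log^3n\,\log(n/\varepsilon))$, and the following statements hold.

(a) For every level system $R$, we have $Q(R)\subseteq P_{\rm DFJ}$.

(b) For every $x\in P_{\rm DFJ}$ chosen independently of the random level system $R$, we have $\Pr[x\in Q(R)]\ge1-\varepsilon$.

With the selective family of Porat and Rothschild, (a) and (b) still hold, the size is $O(m\log^3n\,\log^2(n/\varepsilon))$, and the formulation can be written down in time polynomial in $n$ and $\log(1/\varepsilon)$.

For $\varepsilon=n^{-\gamma}$ with $\gamma$ fixed, the two sizes are $O(m\log^4n)$ and $O(m\log^5n)$.

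**Remark 2.** By averaging, some fixed $R$ retains at least a fraction $1-\varepsilon$ of all tours. Thus there is a deterministic system of size $O(n^2\log^4n)$ that implies (1) and contains all but a polynomially small fraction of the tours of the complete digraph. However, no level system retains all these tours once $n-1>(L+1)h$. In that case some set $R_k\setminus R_{k+1}$ has more than $h$ cities, and a tour that visits them consecutively violates (11).

Allowing tours to be lost cannot reduce the size by much more than Theorem 1 does.

**Proposition 6.** Let $G$ be complete and $n\ge6$. Suppose that a random polytope in $\mathbb R^A$ contains each tour with probability at least $1/2$. Then for some outcome, every linear system that projects onto this polytope has at least $n^2/15$ inequalities.

**Proof.** Some outcome $Q$ contains at least $(n-1)!/2$ tours. Let $d$ be its dimension, and choose $d$ coordinates that determine the points of its affine hull. A tour has at most $n$ ones among these coordinates, so

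$$(n-1)!/2\le\sum_{i\le n}\binom di.$$

Since $(n-1)!/2>2^{n-1}$, we have $d\ge n$, and the right-hand side is at most $(ed/n)^n$. The left-hand side equals $n!/(2n)$, which is at least $(n/(2e))^n$. Hence $d\ge n^2/(2e^2)>n^2/15$.

Now let a polyhedron project onto $Q$. Since $Q$ is bounded, the lineality space of the polyhedron projects to zero and can be factored out. What remains is a pointed polyhedron of dimension at least $d$. At least $d$ of its inequalities are tight at any vertex. $\square$

## 3. APPLICATION TO EMBEDDED AND PRECEDENCE CONSTRAINED PROBLEMS

Consider a model in which the tour interacts with other decisions $z$:

**E:** Minimize $c^{T}x+\bar c^{\,T}z$ subject to $(x,z)\in W$, $x$ a tour, and $z_i$ integer for $i\in I$.

Here $W$ is an arbitrary polyhedron. Let E-DFJ express the condition that $x$ is a tour by $x\in P_{\rm DFJ}$ with $x$ binary. Let E-RL express it by (4)–(9) with $x$ binary, where $h$ is as in Theorem 1. The value of an infeasible linear program (LP) is taken to be $+\infty$.

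**Proposition 7.** Suppose that the data of E are chosen independently of $R$.

(a) For every $R$, each feasible solution of E-RL yields a feasible solution of E. Under any additional restrictions on $(x,z)$, the LP bound of E-RL is at least that of E-DFJ.

(b) If E has an optimal solution, then E-RL has the same optimal value with probability at least $1-\varepsilon$.

(c) If the LP relaxation of E-DFJ has an optimal solution, then that of E-RL has the same value with probability at least $1-\varepsilon$.

**Proof.** Part (a) follows from $Q(R)\subseteq P_{\rm DFJ}$. For (b) and (c), fix one optimal solution $(x^*,z^*)$ of the problem in question. Then $x^*\in P_{\rm DFJ}$, so $x^*\in Q(R)$ with probability at least $1-\varepsilon$. In this event the optimal value cannot increase, and by (a) it cannot decrease. $\square$

Part (a) involves no probability. It therefore holds simultaneously at all nodes of an enumeration tree, however many there are and however they were selected. Any tree that branches on $(x,z)$ and certifies a lower bound for E-DFJ, with all of (1) enforced at each node, certifies the same bound for E-RL with no cuts generated.

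For the precedence constrained ATSP, take for $W$ the relaxation of any valid formulation of size $O(n^2)$, such as PCATSP-SD of Sherali and Driscoll (2002). With $\varepsilon=n^{-\gamma}$, we obtain a model of size $O(n^2\log^4n)$. At every node, its relaxation is at least as tight as that formulation augmented by all the DFJ constraints. With probability at least $1-n^{-\gamma}$, it retains an optimal tour among those that respect the precedences.

**Remark 3.** Propositions 2, 4 and 5 do not use (4). Theorem 1 therefore remains true when (4) is replaced by $x\ge0$ and $\partial x=0$, and $P_{\rm DFJ}$ is replaced by $K$. This covers the connectivity constraints of routing problems in which several vehicles leave one depot, when $x$ is their total arc flow. It also covers the undirected constraints $y(\delta(S))\ge\kappa$ for a given $\kappa>0$, upon setting $x_{ij}=x_{ji}=y_{ij}/\kappa$. The symmetric traveling salesman problem is the case $\kappa=2$ with degree equations added.

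## 4. VARIANTS THAT ADMIT EVERY TOUR

If no tour may be lost, the risk can be moved from validity to tightness. Let $Q^+(R)$ be the projection of (4) and (7)–(9), with the counters omitted. To exclude all subtours from its integer points, add the MTZ constraints to $W$.

**Proposition 8.** Let $h$ be as in Theorem 1. Then $P_{\rm DFJ}\subseteq Q^+(R)$ for every $R$. Moreover, for any polyhedron $W$ and linear objective chosen independently of $R$, the minima over $(x,z)\in W$ with $x\in Q^+(R)$ and with $x\in P_{\rm DFJ}$ are equal with probability at least $1-\varepsilon$.

**Proof.** The inclusion follows from Proposition 4. Let $\nu$ be the minimum with $x\in P_{\rm DFJ}$. We may assume that $\nu>-\infty$.

Let $Y$ be the set of all $x\in X_{\rm ASSN}$ that extend to a point of $W$ with objective value less than $\nu$. This convex subset of $\mathbb R^m$ has no point satisfying all of (1). By Helly's theorem, there are at most $m+1\le n^2$ constraints of (1) that together exclude every point of $Y$. They do not depend on $R$.

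Consider one of them, given by a set $S$. By the second case in the proof of Proposition 2, this constraint is implied by (7)–(9) unless there is a $k$ with $|S\cap R_k|>h$ and $S\cap R_{k+1}=\emptyset$. For each $k$ this event has probability at most $2^{-h}$, where (12) is used for $k=L$. Hence all the selected constraints are implied, except with probability at most $n^2(L+1)2^{-h}\le\varepsilon$. When they are implied, $Q^+(R)\cap Y=\emptyset$, and the two minima agree. $\square$

The second variant removes the randomness by letting the model select its own level system. It relies on the fact that $R$ can be made to enter the constraints linearly.

**Proposition 9.** There is a formulation of the ATSP of size $O(m\log^4n+n^2\log n)$ that admits every tour and has $\lceil\log_2n\rceil$ binary variables besides $x$. Whenever these additional variables are fixed at binary values, its LP relaxation implies (1).

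**Proof.** Take $h=\lceil\log_2(n(n+1))\rceil$, so that Proposition 3 bounds the probability of losing a given tour by $1/n$. Draw $n$ independent level systems $R^1,\ldots,R^n$, and let $\chi^s_k$ be the indicator function of $R^s_k$. The probability that some tour is lost by all of them is at most $(n-1)!/n^n<1$. Fix an outcome in which no tour is lost by all of them.

Introduce variables $\lambda\ge0$, $\rho$ and binary $\zeta$, subject to

$$\sum_{s=1}^n\lambda_s=1,\qquad\zeta_b=\sum_{s=1}^nd_b(s)\lambda_s\ \ \forall b,\qquad\rho_{kv}=\sum_{s=1}^n\chi^s_k(v)\lambda_s\ \ \forall\ k=0,\ldots,L+1,\ v\in N.$$

Keep (4), (5) and (7). Replace (6), (8) and (9) by

$$\partial g^k(v)\ge\rho_{kv}-(h+1)\rho_{k+1,v}\qquad\forall\ k,\ v\ne1,\tag{14}$$

$$\partial f^{kFa}(v)=0\qquad\forall\ k,F,a,\ v\notin F\cup\{1\},\tag{15}$$

$$-\rho_{kv}\le\partial f^{kFa}(v)\le\rho_{kv}\qquad\forall\ k,F,a,\ v\in F\setminus\{1\},\tag{16}$$

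$$\sum_{a\in C(v)}\partial f^{kFa}(v)\ge\rho_{kv}\qquad\forall\ k,F,\ v\in F\setminus\{1\}.\tag{17}$$

The equations defining $\zeta$ and $\rho$ have size $O(n^2\log n)$, and the remaining constraints have size $O(m\log^4n)$.

The vectors $(d_1(s),\ldots,d_L(s))$ are distinct vertices of the unit cube. Hence, if $\zeta$ is binary and the equations are feasible, then $\lambda_s=1$ for a single index $s$.

In that case (14)–(17) reduce to (6), (8) and (9) for $R^s$, together with two further families. These are $\partial g^k(v)\ge-h$ for $v\in R^s_{k+1}$, and $|\partial f^{kFa}(t)|\le1$ at the terminals. Both follow from (4), (5) and (7).

The relaxation with $\zeta$ fixed is therefore either empty or projects onto one of the sets $Q(R^s)$. Each of these lies in $P_{\rm DFJ}$ by Proposition 2, and together they contain every tour. $\square$

## 5. CONCLUSIONS

The linearization that Sherali and Driscoll (2002) applied to the position label reaches the full strength of the DFJ relaxation when it is applied to polylogarithmically many counters and markers. The resulting formulation has nearly linear size in the number of arcs, and on complete digraphs its size is within a factor $O(\log^4n)$ of the best possible. The price is a polynomially small probability of losing any given tour. That probability does not grow with the size of the enumeration tree or with the side constraints.

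These results are asymptotic, and we report no computations. With the constants of Proposition 1, ATSP-RL is smaller than the multicommodity flow formulation only for very large $n$. The system of Remark 1 needs just $\lceil\log_2n\rceil+1$ flows and is the natural first candidate for experiments.

Three questions remain. The first is whether a formulation of size $o(n^3)$ can admit every tour of the complete digraph and imply (1) before any branching. The second is how much of the factor $\log^4n$ is necessary. The third is whether a similar saving is possible for subtour constraints that are strengthened by precedence relations, or for models in which visiting a city is optional. Our proofs do not cover either of these two families.
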